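\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{oss}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Non-branching and optimal synthesis\\ for the minimum time problem with time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum time problem for a nonlinear retarded system $y'(t)=f(y_t,u(t))$ in $\R^n$, with a $C^2$ target, a $C^2$ Hamiltonian and smooth, strongly convex velocity sets. We assume that the delay $\tau$ is small in terms of the second derivatives of the Hamiltonian; the bound is explicit and independent of the target and of the horizon. We prove that optimal trajectories do not branch. Among the histories whose optimal trajectories meet the target transversally, there is an open dense set which contains every optimal trajectory except its endpoints. On this set the minimum time functional $T$ is $C^1$ (locally $C^{1,1}$ where $T>\tau$), solves the Hamilton-Jacobi-Bellman equation classically, and generates a locally Lipschitz optimal feedback. The complement is Lebesgue null among the translates of any Lipschitz history. For one discrete delay and smooth data and history, it has dimension at most $n-1$ there. Smallness of the delay in terms of the Lipschitz constant of $f$, which is known to give semiconcavity, is not enough. Under that condition we construct a $C^\infty$ problem in $\R^5$ with an open set of histories in which optimal trajectories always branch and the singularities of $T$ are dense.
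\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34K35, 49K21, 49L20, 49N35, 49N60

\section{Introduction}
Take an ordinary control system
\begin{equation}\label{ode}
y'(t)=f(y(t),u(t)),\qquad y(0)=x\in\R^n,
\end{equation}
and let $T(x)$ be the least time needed to steer $x$ to a closed target $\K$. Under Petrov's controllability condition and mild smoothness of the data, $T$ is semiconcave \cite{CS95}. This is the first step towards a description of the optimal trajectories. Suppose that the data are smooth and the velocity sets are smooth and strongly convex. Then $T$ is differentiable exactly where the optimal trajectory is unique, and optimal trajectories never branch \cite{CFS,CPS,CS}. Moreover, $T$ is smooth near each interior point of an optimal trajectory \cite{CSc}, and outside a closed set of codimension one \cite{P}. The outcome is an \emph{optimal synthesis}, that is, a regular feedback which produces the optimal trajectories. The proofs rest on uniqueness in the Cauchy problem for the Hamiltonian system of the maximum principle.

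Here we ask whether such a synthesis exists for the retarded system
\begin{equation}\label{sys}
\begin{cases}
y'(t)=f(y_t,u(t)), & t\ge0,\\
y_0=x\in X:=C([-\tau,0];\R^n),
\end{cases}
\end{equation}
where $y_t(s)=y(t+s)$. This form includes discrete and distributed delays. For the equation $y'(t)=f(y(t-\tau),u(t))$, Continelli and Pignotti \cite{CP} proved that $T$ is semiconcave on $M$-Lipschitz histories when $\tau<\mu/(6ML)$. Here $M$ and $L$ are the bound and the Lipschitz constant of $f$, and $\mu$ is the Petrov constant. They left open the applications of semiconcavity and the related Hamilton-Jacobi theory.

For delay problems with finite horizon, the value is known to be the unique viscosity solution of a Hamilton-Jacobi-Bellman equation with coinvariant derivatives; see \cite{Pl}. The recent paper \cite{JM} treats state-dependent delays and also proves semiconcavity and a superdifferential sensitivity relation. Differentiability of the value and optimal feedbacks have been obtained under convexity-type assumptions \cite{FGG,FSW}, and conjugate point conditions for delayed variational problems go back to \cite{PS}. We know of no counterpart of the classical synthesis for nonconvex problems with delay. The obstacle is that the state equation is retarded while the adjoint equation is advanced. The resulting system is of mixed type and cannot be integrated forward like an ordinary differential equation (cf.\ \cite[Sect.~2.4]{BHT}).

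We assume that the target and the Hamiltonian $H$ are $C^2$, that the velocity sets are smooth and strongly convex, and that
\begin{equation}\label{small}
L\tau\le \frac1{20},\qquad QR\,\tau^2\le\frac1{20},
\end{equation}
where $L,Q,R$ bound $H_{px},H_{xx},H_{pp}$ for $|p|=1$. We work on the open set $\Omega$ of histories whose optimal trajectories meet the target transversally. Under Petrov's condition and $\tau<\mu/(ML)$, it contains all reachable $M$-Lipschitz histories with $x(0)\notin\K$. We prove the following.
\begin{itemize}
\item Optimal trajectories do not branch. The optimal trajectory from $x$ is unique if and only if $T$ is differentiable at $x$ with respect to the $n$ parameters of a rigid translation of the history (Theorem \ref{diff}).
\item Every optimal trajectory enters at once an open set $\G$ on which $T$ is a classical solution of the Hamilton-Jacobi-Bellman equation and the optimal feedback is locally Lipschitz (Theorem \ref{main}).
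\item The set $\G$ is dense in $\Omega$. Its complement is null among the translates of any Lipschitz history. For one discrete delay and $C^\infty$ data and history, it has dimension at most $n-1$ there (Theorem \ref{size}).
\end{itemize}
The second inequality in \eqref{small} has no analogue in \cite{CP}, and it cannot be omitted. Theorem \ref{counter} gives a system $y'(t)=b(y(t-\tau))+u(t)$, $|u|\le1$, in $\R^5$, with $b$ smooth and arbitrarily small in $C^1$ and with a smooth compact target, for which all three conclusions fail. In that example $T$ is semiconcave, but its singularities are dense in an open set.

The main tool is a unique continuation property: under \eqref{small}, an extremal of given length is determined by its history and by one vector of $\R^n$. Its proof uses the weight $e^{t/\tau}$ from the Ryabov--Driver theory of small delays \cite{D}. The idea that a proximal subgradient excludes conjugate points comes from the undelayed theory \cite{CF,CSc}. What is new is that a subgradient in $n$ directions gives regularity on a full neighbourhood in $X$.

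Section 2 contains the assumptions, the maximum principle and a semiconcavity estimate. Section 3 deals with unique continuation and non-branching, Section 4 with the synthesis, and Section 5 with the exceptional set. The counterexample is in Section 6, and Section 7 collects some final comments.

\section{Preliminaries}
Throughout, $n\ge2$ and $\|\cdot\|$ denotes the uniform norm of $X$ or an operator norm. We identify $\xi\in\R^n$ with a constant history, and $X^*$ with the space of $\R^n$-valued measures on $[-\tau,0]$. The set of $N$-Lipschitz histories is $\Lip_N$. When functions with different final times are compared, they are extended as constants.

\subsection{The minimum time problem for retarded systems}
Put $H(x,p)=\max_{u\in U}p\cdot f(x,u)$. The following conditions are always assumed.
\begin{itemize}
\item[$(H_1)$] $U\subset\R^m$ is compact. The map $f:X\times U\to\R^n$ is continuous, bounded by $M$, and Lipschitz in $x$ uniformly in $u$. The sets $f(x,U)$ are convex.
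\item[$(H_2)$] $H$ is $C^2$ on $X\times(\R^n\setminus\{0\})$ and $\ker H_{pp}(x,p)=\R p$. For all $x$ and $|p|=1$,
$$\|H_{px}(x,p)\|\le L,\qquad\|H_{xx}(x,p)\|\le Q,\qquad\|H_{pp}(x,p)\|\le R.$$
\item[$(H_3)$] $\K=\{g\ge0\}$, where $g\in C^2(\R^n)$ and $|\nabla g|=1$ on $\{g=0\}$.
\end{itemize}
For example, $(H_1)$ and $(H_2)$ hold for $f(x,u)=b(x)+B(x)u$, $|u|\le1$, if $b$, $B$ and $B^{-1}$ are bounded in $C^2$. If $b$ and $B$ are fixed functions of $(x(0),x(-\tau))$, the constants do not depend on $\tau$.

The vector $H_p(x,p)$ is the maximizer of $p\cdot v$ over $v\in f(x,U)$. Homogeneity gives $p\cdot H_p=H$ and $p\cdot H_{px}=H_x$, so $\|H_x(x,p)\|\le L|p|$. We set $H_x(x,0)=0$. The angle between nonzero vectors $p,\tilde p$ is at most $\pi|\tilde p-p|/|p|$. Hence
\begin{equation}\label{lipH}
\begin{split}
|H_p(\tilde x,\tilde p)-H_p(x,p)|&\le L\|\tilde x-x\|+\pi R\,|\tilde p-p|/|p|,\\
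\|H_x(\tilde x,\tilde p)-H_x(x,p)\|&\le Q|p|\,\|\tilde x-x\|+L|\tilde p-p|.
\end{split}
\end{equation}
For $v\in f(x,U)$, $|p|=1$ and $|w|\le1/2$, we have $(p+w)\cdot v\le H(x,p)+w\cdot H_p(x,p)+R|w|^2$. Taking for $w$ a small fixed multiple of $v-H_p(x,p)$ gives
\begin{equation}\label{strong}
|v-H_p(x,p)|^2\le C\,\big(H(x,p)-p\cdot v\big).
\end{equation}

By Filippov's lemma, the trajectories of \eqref{sys} are the solutions of $y'(t)\in f(y_t,U)$. Let $T(x)$ be the infimum of the times $t\ge0$ at which some trajectory from $x$ satisfies $y(t)\in\K$. By convexity, uniform limits of trajectories are trajectories. So the infimum is attained when it is finite, and $T$ is lower semicontinuous. If $y$ is optimal for $x$, then $T(y_t)=T(x)-t$. Following $y$ up to time $t$, and then any optimal trajectory for $y_t$, is again optimal for $x$.

\subsection{Dual arcs and semiconcavity}
In this subsection we assume $L\tau\le1/20$, but not the second inequality in \eqref{small}.

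For a continuous map $s\mapsto m_s$ from $[0,S]$ to $X^*$, define
$$(\V m)(t)=\int_0^S m_s\big(\{\theta\in[-\tau,0]:\ s+\theta\ge t\}\big)\,ds,\qquad t\in[-\tau,S].$$
The range of $m$ is separable, so the atoms of all the $m_s$ lie in one countable set. By dominated convergence, $\V m$ is continuous. For $t\le t'$,
\begin{equation}\label{Vest}
|\V m(t)|\le\int_{[t,S]\cap[0,S]}\|m_s\|\,ds,\qquad
|\V m(t')-\V m(t)|\le\int_{[t,t'+\tau]\cap[0,S]}\|m_s\|\,ds .
\end{equation}
Suppose that $\zeta=\zeta(S)+\V m$. Let $\eta$ be continuous on $[-\tau,S]$ and Lipschitz on $[0,S]$, with $\eta_0=h$, and let $\hat h$ be the extension of $h$ by the constant $h(0)$. Writing $\eta(r)=\hat h(r)+\int_0^S1_{\{t\le r\}}\eta'(t)\,dt$ and using Fubini's theorem, we get
\begin{equation}\label{dual}
\zeta(S)\cdot\eta(S)=\Big[\zeta(S)\cdot h(0)+\int_0^Sm_t\hat h_t\,dt\Big]+\int_0^S\big(\zeta\cdot\eta'-m_t\eta_t\big)\,dt .
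\end{equation}
If $h=\xi$ is constant, the square bracket equals $\zeta(-\tau)\cdot\xi$.

\begin{defn}
Let $y$ be a trajectory on $[0,S]$, $S>0$, with $y(S)\in\partial\K$. Its \emph{dual arc} is the continuous solution on $[-\tau,S]$ of
\begin{equation}\label{adj}
p=\nabla g(y(S))+\V\big[H_x(y_s,p(s))\big].
\end{equation}
The pair $(y,p)$ is an \emph{extremal} if $y'(t)=H_p(y_t,p(t))$ on $[0,S]$.
\end{defn}

By \eqref{lipH} and \eqref{Vest}, equation \eqref{adj} is a backward Volterra equation with a Lipschitz nonlinearity. So $p$ exists, is unique, and depends continuously on $(y,S)$.

\begin{lem}\label{slow}
A dual arc never vanishes, and $|p(s)|\le\frac65e^{|s-r|/(5\tau)}|p(r)|$ for all $r,s\in[-\tau,S]$.
\end{lem}
\begin{proof}
Let $t_*$ be the least $t\in[-\tau,S]$ such that
\begin{equation}\label{sixth}
|p(r')-p(r)|\le|p(r)|/6\qquad\text{whenever }t\le r\le r'\le r+\tau .
\end{equation}
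Since $|p(S)|=1$, this forces $p(t_*)\neq0$. It also gives $|p|\le(7/6)^2|p(t_*)|$ on $[t_*,t_*+2\tau]$. By \eqref{Vest}, for $r'\in[t_*,t_*+\tau]$,
$$|p(r')-p(t_*)|\le2L\tau(7/6)^2|p(t_*)|<|p(t_*)|/7 .$$
By continuity, $t_*=-\tau$. Thus $|p|$ changes by a factor of at most $6/5$ on any interval of length $\tau$. The estimate follows because $6/5<e^{1/5}$.
\end{proof}

To a trajectory $y$ from $x$ with dual arc $p$ we associate
$$\ell(h)=p(S)\cdot h(0)+\int_0^SH_x(y_t,p(t))\hat h_t\,dt,\qquad\kappa=H(y_S,p(S)).$$
Then $\ell\in X^*$, the atom of $\ell$ at $0$ is $p(0)$, and $\ell(\xi)=p(-\tau)\cdot\xi$ for constant $\xi$. For any trajectory $z$, put $d_z(t)=H(z_t,p(t))-p(t)\cdot z'(t)\ge0$. If $z$ starts from $x+h$ and $\eta=z-y$, then \eqref{dual} becomes
\begin{equation}\label{key}
p(S)\cdot\eta(S)=\ell(h)+\int_0^S\big[H(z_t,p)-H(y_t,p)-H_x(y_t,p)\eta_t\big]dt+\int_0^S(d_y-d_z)\,dt .
\end{equation}
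The maximum principle for retarded systems is classical \cite{B}. The form we need follows quickly from \eqref{key}.

\begin{prop}\label{pmp}
If $0<T(x)<\infty$, every optimal trajectory for $x$ forms an extremal with its dual arc.
\end{prop}
\begin{proof}
Let $S=T(x)$. We must show that $d_y=0$ a.e. Let $t_1$ be the least time such that $d_y=0$ a.e.\ on $[t_1,S]$, and suppose $t_1>0$. For small $r>0$, put $D=\int_{t_1-r}^{t_1}d_y>0$. Let $z=y$ up to time $t_1-r$, and let $z'=H_p(z_t,p(t))$ afterwards. By \eqref{strong}, $|\eta'|\le L\|\eta_t\|+C\sqrt{d_y}$ after time $t_1-r$, so $\max|\eta|^2\le CrD$. Then \eqref{key} gives $g(z(S))\ge D-CrD$, which is positive for small $r$. So $z$ reaches $\K$ before time $S$, a contradiction.
\end{proof}

\begin{defn}
Let $\Omega$ be the set of $x\in X$ such that $0<T(x)<\infty$ and $\kappa>0$ for every optimal trajectory from $x$. For such a trajectory we put $\Lambda=-\ell/\kappa\in X^*$.
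\end{defn}

If $x\in\Omega$ and $y$ is optimal, concatenation shows that $y_t\in\Omega$ for $0\le t<T(x)$.

\begin{oss}
Suppose that Petrov's condition $H(\xi,\nabla g(\xi))\ge\mu$ holds on $\partial\K$ and that $ML\tau<\mu$. If $y_S\in\Lip_M$, then $\kappa\ge\mu-LM\tau>0$. So $\Omega$ contains every $x$ with $0<T(x)<\infty$ such that $x\in\Lip_M$ or $T(x)\ge\tau$. If $\K\ne\emptyset$ and all the sets $f(x,U)$ contain a fixed ball centred at $0$, then $\Omega=\{x:x(0)\notin\K\}$.
\end{oss}

The next statement is our version of the semiconcavity theorem of \cite{CP}.

\begin{prop}\label{upper}
The set $\Omega$ is open and $T$ is locally Lipschitz on it. Let $\bar x\in\Omega$.
\begin{itemize}
\item[(i)] If $x_j\to\bar x$, any sequence of optimal extremals for $x_j$ has a subsequence converging uniformly to an optimal extremal for $\bar x$. The corresponding $\Lambda_j$ converge in $X^*$.
\item[(ii)] Uniformly over the optimal extremals for $x$,
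\begin{equation}\label{super}
T(x+h)\le T(x)+\Lambda h+o(\|h\|)\qquad\text{as }(x,h)\to(\bar x,0).
\end{equation}
The remainder is at most $C\|h\|^2$ if $T(\bar x)>\tau$, or if $x\in\Lip_N$ with $N$ fixed.
\end{itemize}
\end{prop}
\begin{proof}
Let $(y,p)$ be an optimal extremal for $x$ and let $S=T(x)$. Solve $z'=H_p(z_t,p(t))$ with $z_0=x+h$. Then $|z-y|\le C\|h\|$ on $[-\tau,S]$, and \eqref{key} gives $g(z(S))=\ell(h)+O(\|h\|^2)$. If $\omega_x$ is the modulus of continuity of $x$, then
$$\|z_{S+s}-y_S\|\le C\|h\|+M|s|+\omega_x(|s|).$$
Integrating $\frac{d}{dt}g(z(t))=\nabla g(z(t))\cdot H_p(z_t,p(t))$, we obtain for small $|s|$
\begin{equation}\label{hit}
g(z(S+s))=\ell(h)+\kappa s+O\big(\|h\|^2+s^2+|s|\,\omega_x(|s|)\big).
\end{equation}
The constants are uniform for bounded $x$ and $S$, and the term with $\omega_x$ is absent if $S-|s|\ge\tau$.

For $x=\bar x$, \eqref{hit} shows that $T$ is upper semicontinuous, hence continuous, at $\bar x$. The Ascoli--Arzel\`a theorem and the continuous dependence of $p,\ell,\kappa$ on $(y,S)$ now give (i). They also give a positive lower bound for $\kappa$ near $\bar x$, so $\Omega$ is open. We have $\omega_x\le\omega_{\bar x}+2\|x-\bar x\|$. So the right side of \eqref{hit} is nonnegative for some $s=\Lambda h+o(\|h\|)$, and for some $s=\Lambda h+O(\|h\|^2)$ in the two special cases. This proves (ii), which implies local Lipschitz continuity.
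\end{proof}

\section{Differentiability of the value function and non-branching}
In Sections 3--5 we assume both inequalities in \eqref{small}. For $x\in X$ we define the \emph{slice}
$$T_x(\xi)=T(x+\xi),\qquad\xi\in\R^n.$$

\begin{thm}\label{diff}
Assume $(H_1)$--$(H_3)$ and \eqref{small}.
\begin{itemize}
\item[(i)] If $0<T(x)<\infty$, two optimal trajectories for $x$ with the same initial velocity coincide. In particular, if $y$ is optimal and $0<t<T(x)$, then $y_t$ has only one optimal trajectory.
\item[(ii)] For $x\in\Omega$ the following are equivalent: $x$ has only one optimal trajectory; $T$ is Fr\'echet differentiable at $x$; $T_x$ is differentiable at $0$. In that case $DT(x)=\Lambda$.
\end{itemize}
\end{thm}

We need unique continuation both for extremals and for their linearization. A \emph{Jacobi field} along an extremal $(y,p)$ on $[0,S]$ is a pair $(\eta,\zeta)$ of continuous functions on $[-\tau,S]$, with $\eta_0$ constant, such that
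\begin{align}
\eta'&=H_{px}\eta_t+H_{pp}\zeta\quad\text{on }[0,S],\label{jac1}\\
\zeta&=\zeta(S)+\V\big[H_{xx}(\eta_s,\cdot)+\zeta(s)\cdot H_{px}\big].\label{jac2}
\end{align}
Here and below the derivatives of $H$ are evaluated along $(y_t,p(t))$. The pair $(0,p)$ is a Jacobi field.

\begin{lem}\label{uc}
Let $(y,p)$ be an extremal on $[0,S]$ and let $t_0\in\{-\tau,0\}$.
\begin{itemize}
\item[(i)] If $(\tilde y,\tilde p)$ is an extremal on $[0,S]$ with $\tilde y_0=y_0$ and $c\tilde p(t_0)=p(t_0)$ for some $c>0$, then $\tilde y=y$.
\item[(ii)] If a Jacobi field satisfies $\eta_0=0$ and $\zeta(t_0)=cp(t_0)$ for some $c\in\R$, then $(\eta,\zeta)=(0,cp)$.
\end{itemize}
\end{lem}
\begin{proof}
In case (i), put $\eta=\tilde y-y$ and $\zeta=c\tilde p-p$. In case (ii), replace $\zeta$ by $\zeta-cp$. In both cases $\eta_0=0$ and $\zeta(t_0)=0$. By homogeneity, $(H_2)$, \eqref{lipH} and \eqref{Vest}, we have on $[0,S]$
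\begin{align}
|\eta'(t)|&\le L\|\eta_t\|+\pi R\,\frac{|\zeta(t)|}{|p(t)|},\label{uc1}\\
|\zeta(t)|&\le\int_0^{\min\{t+\tau,S\}}\big(Q|p(s)|\,\|\eta_s\|+L|\zeta(s)|\big)\,ds.\label{uc2}
\end{align}
Let $N=\max_{[0,S]}e^{-t/\tau}|\zeta(t)|$. Apply Gronwall's inequality to \eqref{uc1}, and use Lemma \ref{slow} together with $L+\frac1{5\tau}\le\frac1{4\tau}$. This gives
$$|p(s)|\,\|\eta_s\|\le\pi R\int_0^se^{L(s-r)}\frac{|p(s)|}{|p(r)|}|\zeta(r)|\,dr
\le\frac{6\pi}5RN\int_0^se^{\frac{s-r}{4\tau}+\frac r\tau}\,dr\le\frac{8\pi}5R\tau Ne^{s/\tau}.$$
Inserting this in \eqref{uc2}, we find
$$N\le e\Big(\frac{8\pi}5QR\tau^2+L\tau\Big)N\le\frac e{20}\Big(\frac{8\pi}5+1\Big)N\le0.82\,N .$$
Hence $\zeta=0$ on $[0,S]$ and $\eta=0$. In case (ii), \eqref{jac2} then gives $\zeta=0$ on $[-\tau,0]$ too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{diff}]
(i) Let $q,\tilde q$ be the values at $0$ of the two dual arcs. Then $H_p(x,q)=H_p(x,\tilde q)$, so the convex function $H(x,\cdot)$ is affine on the segment $[q,\tilde q]$. Since $\ker H_{pp}(x,q)=\R q$, the vectors $q$ and $\tilde q$ are parallel. If they had opposite directions, $f(x,U)$ would lie in a hyperplane orthogonal to $q$. Then $q$ would belong to $\ker H_{pp}(x,p)$ for every $p\ne0$, contrary to $(H_2)$. So Lemma \ref{uc}(i) applies with $t_0=0$. The second assertion follows by concatenation.

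(ii) Suppose that the optimal trajectory is unique. By Proposition \ref{upper}(i), the functionals $\Lambda_h$ of optimal extremals for $x+h$ tend to $\Lambda$ as $h\to0$. Using \eqref{super} at $x$ and at $x+h$, we get
$$\Lambda_hh-o(\|h\|)\le T(x+h)-T(x)\le\Lambda h+o(\|h\|).$$
So $DT(x)=\Lambda$. Fr\'echet differentiability implies that $T_x$ is differentiable at $0$. Finally, if $T_x$ is differentiable at $0$, then \eqref{super} gives $p(-\tau)/\kappa=-\nabla T_x(0)$ for every optimal extremal. By Lemma \ref{uc}(i) with $t_0=-\tau$, there is only one.
\end{proof}

\section{Regularity of the value function and optimal synthesis}
\begin{defn}
A history $x\in\Omega$ is \emph{regular} if there are a neighbourhood of $x$ and a constant $C$ such that
\begin{equation}\label{reg}
|\tilde y(t)-\bar y(t)|+|\tilde p(t)-\bar p(t)|\le C\|\tilde x-\bar x\|,\qquad0\le t\le\min\{T(\tilde x),T(\bar x)\},
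\end{equation}
for all $\tilde x,\bar x$ in the neighbourhood and all their optimal extremals $(\tilde y,\tilde p)$, $(\bar y,\bar p)$. The regular histories form an open set $\G$. We call $\mathcal C=\Omega\setminus\G$ the \emph{cut locus}.
\end{defn}

Taking $\tilde x=\bar x$ shows that a regular history has only one optimal trajectory. We say that $T$ has \emph{coinvariant derivatives} $\partial T(x)\in\R$ and $\nabla T(x)\in\R^n$ (cf.\ \cite{Pl}) if
$$T(z_t)=T(x)+t\,\partial T(x)+\nabla T(x)\cdot(z(t)-x(0))+o(t)\qquad\text{as }t\to0^+$$
for every continuous extension $z$ of $x$ which is Lipschitz for $t\ge0$. The main result of the paper is the following.

\begin{thm}\label{main}
Assume $(H_1)$--$(H_3)$ and \eqref{small}.
\begin{itemize}
\item[(i)] If $x\in\Omega$ and $y$ is any optimal trajectory for $x$, then $y_t\in\G$ for all $0<t<T(x)$.
\item[(ii)] Let $x\in\Omega$. If $T_x(\xi)\ge T(x)+v\cdot\xi-C|\xi|^2$ for some $v\in\R^n$, $C>0$ and all small $\xi\in\R^n$, then $x\in\G$.
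\item[(iii)] $T$ is $C^1$ on $\G$. The derivative $DT$ is locally Lipschitz on $\G\cap\{T>\tau\}$ and on each $\G\cap\Lip_N$. At every $x\in\G$ the coinvariant derivatives exist and satisfy
\begin{equation}\label{hjb}
-\partial T(x)+H(x,-\nabla T(x))=1 .
\end{equation}
\item[(iv)] The feedback $\Phi(x)=H_p(x,-\nabla T(x))$ is locally Lipschitz on $\G$. For $x\in\G$, the problem $y'(t)=\Phi(y_t)$, $y_0=x$, has exactly one solution on $[0,T(x))$, namely the optimal trajectory.
\end{itemize}
\end{thm}

We call an extremal \emph{conjugate} if it carries a Jacobi field with
\begin{equation}\label{conj}
\eta_0=0,\qquad\eta\not\equiv0,\qquad\zeta(S)=D^2g(y(S))\,\eta(S).
\end{equation}
The proof of Theorem \ref{main} relies on two lemmas.

\begin{lem}\label{stab}
If $x\in\Omega$ has only one optimal extremal $(y,p)$, and this is not conjugate, then $x\in\G$.
\end{lem}
\begin{proof}
Suppose not. Then there are $\tilde x_j,\bar x_j\to x$ with optimal extremals $(\tilde y^j,\tilde p^j)$, $(\bar y^j,\bar p^j)$ such that the maximum $\delta_j$ of the left side of \eqref{reg} exceeds $j\|\tilde x_j-\bar x_j\|$. By Proposition \ref{upper}, both sequences of extremals converge uniformly to $(y,p)$, and $|T(\tilde x_j)-T(\bar x_j)|=o(\delta_j)$. Let $S_j$ be the smaller of the two final times, so that $S_j\to S=T(x)$. Up to time $S_j$, put
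$$\eta^j=(\tilde y^j-\bar y^j)/\delta_j,\qquad\zeta^j=(\tilde p^j-\bar p^j)/\delta_j .$$
Then $\max_{[0,S_j]}(|\eta^j|+|\zeta^j|)=1$ and $\|\eta^j_0\|\to0$.

Subtract the equations of the two extremals and divide by $\delta_j$. The interval between their final times contributes $o(1)$. The second derivatives of $H$ are continuous and the curve $(y_t,p(t))$ is compact. Hence $(\eta^j,\zeta^j)$ satisfies on $[0,S]$ the integrated form of \eqref{jac1}, equation \eqref{jac2} and the final condition in \eqref{conj}, with errors tending uniformly to $0$.

The $\eta^j$ are equi-Lipschitz for $t\ge0$, so a subsequence converges uniformly to some $\eta$. Backward Gronwall's inequality in \eqref{jac2} shows that $\zeta^j$ converges uniformly for $t\ge0$ as well. The limit is a nonzero Jacobi field with $\eta_0=0$ and $\zeta(S)=D^2g\,\eta(S)$. If $\eta\equiv0$, then $\zeta\equiv0$ by \eqref{jac2}. So \eqref{conj} holds, a contradiction.
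\end{proof}

Fix an extremal from $x$ on $[0,S]$. For $\xi\in\R^n$ and $w\in L^\infty(0,S;\R^n)$, let $\eta=\eta^{\xi,w}$ solve $\eta'=H_{px}\eta_t+H_{pp}w$ with $\eta_0=\xi$. Define the quadratic form
$$J(\xi,w)=\int_0^S\big(H_{pp}w\cdot w-H_{xx}(\eta_t,\eta_t)\big)\,dt-D^2g(y(S))\,\eta(S)\cdot\eta(S).$$
If $\zeta$ solves \eqref{jac2} with this $\eta$, and $\tilde\eta=\eta^{\tilde\xi,\tilde w}$, then \eqref{dual} gives
\begin{equation}\label{green}
\zeta(S)\cdot\tilde\eta(S)=\zeta(-\tau)\cdot\tilde\xi+\int_0^S\big(H_{pp}\zeta\cdot\tilde w-H_{xx}(\eta_t,\tilde\eta_t)\big)\,dt .
\end{equation}
Choosing the solution with $\zeta(S)=D^2g\,\eta(S)$, we see that the bilinear form of $J$ is
\begin{equation}\label{polar}
J\big((\xi,w),(\tilde\xi,\tilde w)\big)=\int_0^SH_{pp}(w-\zeta)\cdot\tilde w\,dt-\zeta(-\tau)\cdot\tilde\xi .
\end{equation}
In particular, $J(0,\zeta)=0$ for a Jacobi field satisfying \eqref{conj}.

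\begin{lem}\label{second}
Let $z^\ep$ solve $z'=H_p(z_t,p+\ep w)$ with $z_0=x+\ep\xi$. Then, as $\ep\to0$,
$$g(z^\ep(S))=\ep\,p(-\tau)\cdot\xi-\frac{\ep^2}2J(\xi,w)+o(\ep^2).$$
In particular, $J(0,w)\ge0$ for all $w$ if the extremal is optimal.
\end{lem}
\begin{proof}
We have $z^\ep=y+\ep\eta+o(\ep)$ uniformly. By Euler's identity,
$$d_{z^\ep}=H(z^\ep_t,p)-H(z^\ep_t,p+\ep w)+\ep w\cdot H_p(z^\ep_t,p+\ep w)=\frac{\ep^2}2H_{pp}w\cdot w+o(\ep^2).$$
Insert this in \eqref{key}, and expand $H(\cdot,p)$ and $g$ to second order. For the last assertion, note that optimality implies $g(z^\ep(S))\le0$ when $\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Fix $0<t_1<S=T(x)$. By Theorem \ref{diff}, the only optimal trajectory for $y_{t_1}$ is the tail of $y$. On $[t_1,S]$ its dual arc is the restriction of $p$. By Lemma \ref{stab}, it suffices to show that this tail is not conjugate.

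Suppose it carries a field $(\eta,\bar\zeta)$ as in \eqref{conj}. Put $w=0$ on $[0,t_1)$ and $w=\bar\zeta$ on $[t_1,S]$. Then $\eta^{0,w}$ is the extension of $\eta$ by zero, which we still call $\eta$. So $J(0,w)$ equals the corresponding quantity for the tail, which is $0$. Since $J(0,\cdot)\ge0$, the function $w$ lies in the kernel of $J(0,\cdot)$. By \eqref{polar}, $H_{pp}(w-\zeta)=0$ a.e., where $\zeta$ solves \eqref{jac2} on the whole interval with $\zeta(S)=D^2g\,\eta(S)$. Therefore $(\eta,\zeta)$ is a Jacobi field along the whole extremal, and $H_{pp}\zeta=0$ on $[0,t_1)$. By $(H_2)$, $\zeta(0)\in\R p(0)$. Lemma \ref{uc}(ii) gives $\eta\equiv0$, a contradiction.

(ii) By \eqref{super}, $T_x$ is differentiable at $0$. So the optimal extremal is unique and $v=-p(-\tau)/\kappa$. Fix a unit vector $\xi\perp p(-\tau)$. Then $T(x+\ep\xi)\ge S-C\ep^2$ for small $\ep$. So the trajectories of Lemma \ref{second} satisfy $g(z^\ep(S-C\ep^2))\le0$. Their speed is at most $M$, so $g(z^\ep(S))\le C'\ep^2$ with $C'$ independent of $w$. Hence $J(\xi,w)\ge-2C'$ for all $w$.

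If a Jacobi field satisfies \eqref{conj}, then \eqref{polar} gives
$$J(\xi,s\zeta)=J(\xi,0)-2s\,\zeta(-\tau)\cdot\xi\qquad\text{for all }s\in\R.$$
So $\zeta(-\tau)\cdot\xi=0$ for every $\xi\perp p(-\tau)$, that is, $\zeta(-\tau)\in\R p(-\tau)$. Lemma \ref{uc}(ii) gives $\eta\equiv0$, a contradiction. Now Lemma \ref{stab} applies.

(iii) By Theorem \ref{diff} and Proposition \ref{upper}(i), $T$ is $C^1$ on $\G$ and $DT=-\ell/\kappa$. By \eqref{reg}, \eqref{lipH} and the Lipschitz continuity of $T$, the maps $x\mapsto p(T(x))$ and $x\mapsto\ell$ are locally Lipschitz on $\G$. On $\G\cap\{T>\tau\}$ and on $\G\cap\Lip_N$ the same holds for $x\mapsto y_{T(x)}\in X$, hence for $\kappa$ and $DT$.

Let $y$ be optimal for $x\in\G$ and let $z$ be a Lipschitz extension of $x$. The history $z_t-y_t$ is $O(t)$ and is supported in $[-t,0]$. The atom of $DT(x)$ at $0$ is $v=-p(0)/\kappa$. Since $T$ is $C^1$,
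$$T(z_t)=T(y_t)+v\cdot(z(t)-y(t))+o(t)=T(x)-t+v\cdot(z(t)-x(0))-t\,v\cdot y'(0)+o(t).$$
Thus $\nabla T(x)=v$. As $-v\cdot y'(0)=H(x,-v)$, we obtain \eqref{hjb}.

(iv) We have $\Phi(x)=H_p(x,p(0))=y'(0)$, which is locally Lipschitz by \eqref{reg} and Lemma \ref{slow}. By (i), the optimal trajectory stays in $\G$. Its tails are optimal, so it solves $y'(t)=\Phi(y_t)$. Uniqueness is the standard one for retarded equations with a locally Lipschitz right side.
\end{proof}

A \emph{reachable gradient} of $T$ at $x$ is a limit in $X^*$ of derivatives $DT(x_j)$ with $x_j\to x$.

\begin{cor}
Under the same assumptions, for $x\in\Omega$ the map $y\mapsto\Lambda$ is a bijection from the optimal trajectories for $x$ onto the reachable gradients of $T$ at $x$.
\end{cor}
\begin{proof}
If $y$ is optimal, then $DT(y_t)$ exists for small $t>0$, and the formula for $\ell$ shows that $DT(y_t)\to\Lambda$ as $t\to0$. The map is onto by Proposition \ref{upper}(i). It is injective by Lemma \ref{uc}(i), because $\Lambda$ determines $p(-\tau)/\kappa$.
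\end{proof}

\section{Size of the cut locus}
For $x\in X$, put $\mathcal C_x=\{\xi\in\R^n:x+\xi\in\mathcal C\}$.

\begin{thm}\label{size}
Assume $(H_1)$--$(H_3)$ and \eqref{small}.
\begin{itemize}
\item[(i)] If $x$ is Lipschitz, then $\mathcal C_x$ has Lebesgue measure zero. For every $x\in X$, the set $\mathcal C_x\cap\{T_x>\tau\}$ has measure zero. In particular, $\G$ is dense in $\Omega$.
\item[(ii)] Suppose that $H(x,p)$ is a $C^\infty$ function of $(x(0),x(-\tau),p)$ for $p\neq0$, and that $g\in C^\infty$. Then $\mathcal C_x$ has Hausdorff dimension at most $n-1$ for every $x\in C^\infty([-\tau,0];\R^n)$.
\end{itemize}
\end{thm}

We use three classical facts. A locally semiconcave function on an open subset of $\R^n$ has a second order Taylor expansion almost everywhere \cite[Ch.~2]{CS}. Its set of nondifferentiability is countably $(n-1)$-rectifiable \cite[Ch.~4]{CS}. The critical values of a $C^\infty$ map from an $n$-manifold to $\R^n$ form a set of Hausdorff dimension at most $n-1$ \cite[3.4.3]{F}.

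\begin{proof}
(i) By Proposition \ref{upper}(ii), $T_x$ is locally semiconcave on $\{\xi:x+\xi\in\Omega\}$ when $x$ is Lipschitz. For any $x$, it is so on the part of this set where $T_x>\tau$. Theorem \ref{main}(ii) applies at each point with a second order expansion. Density follows because Lipschitz histories are dense in $X$.

(ii) Let $\xi\in\mathcal C_x$. By Theorem \ref{diff} and Lemma \ref{stab}, either $T_x$ is not differentiable at $\xi$, or a conjugate extremal starts from $x+\xi$. Points of the first kind form a countably $(n-1)$-rectifiable set. For those of the second kind, we parametrize the extremals starting from $x+\R^n$ by their endpoint $a\in\partial\K$ and their length $S$.

Write $S=k\tau+r$ with $k\ge0$ an integer and $0<r\le\tau$. As in \cite{G}, consider the pieces $(y,p)(j\tau+s)$. For $s\in[0,r]$, the pieces with $0\le j\le k$ solve a smooth system of ordinary differential equations with parameter $\xi$. For $s\in[r,\tau]$, the pieces with $0\le j<k$ solve another such system. So extremals correspond to vectors
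$$Z=\big(\xi,\ (y(j\tau),p(j\tau))_{0\le j\le k}\big)\in\R^{n+2n(k+1)}$$
which satisfy the following $n+2n(k+1)$ equations: $y(0)=x(0)+\xi$; the continuity of $(y,p)$ at $\tau,\dots,k\tau$; and $y(S)=a$, $p(S)=\nabla g(a)$. These equations are smooth in $(Z,a)$, and jointly smooth in $(Z,a,r)$ for $r<\tau$.

We claim that their derivative with respect to $Z$ is invertible at every extremal. The solutions of the first $n+2nk$ linearized equations are the Jacobi fields, which therefore form a space of dimension at least $2n$. By Lemma \ref{uc}(ii), the map $(\eta,\zeta)\mapsto(\eta_0,\zeta(-\tau))\in\R^{2n}$ is injective on this space, hence bijective. By \eqref{green}, any two Jacobi fields satisfy
\begin{equation}\label{sympl}
\zeta(S)\cdot\tilde\eta(S)-\tilde\zeta(S)\cdot\eta(S)=\zeta(-\tau)\cdot\tilde\eta_0-\tilde\zeta(-\tau)\cdot\eta_0 .
\end{equation}
If $\eta(S)=\zeta(S)=0$, varying the second field gives $\eta_0=\zeta(-\tau)=0$, so the first field vanishes. This proves the claim.

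By the implicit function theorem, the extremals with $S\notin\tau\mathbb N$ are covered by countably many charts in which $\xi=E(a,S)$, with $E$ smooth. Consider a field satisfying \eqref{conj}. Then $\eta(S)\ne0$ by the claim. Moreover $\eta(S)$ is tangent to $\partial\K$, by \eqref{sympl} with the second field equal to $(0,p)$. The derivative of $E$ in the direction $(\eta(S),0)$ is $\eta_0=0$. So $\xi$ is a critical value of $E$.

For each $S\in\tau\mathbb N$, the extremals of length $S$ are covered by countably many charts in which $\xi$ is a smooth function of $a\in\partial\K$ alone. In both cases the points $\xi$ form a set of dimension at most $n-1$.
\end{proof}

\section{Branching in presence of semiconcavity}
We now show that the second inequality in \eqref{small} cannot be removed. Consider
\begin{equation}\label{zer}
y'(t)=b(y(t-\tau))+u(t),\qquad|u(t)|\le1 .
\end{equation}
Here $H(x,p)=p\cdot b(x(-\tau))+|p|$, so we may take $L=\sup\|Db\|$, $Q=\sup\|D^2b\|$ and $R=1$.

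\begin{thm}\label{counter}
Let $\tau>0$ and $0<\delta\le1/20$. There are a $C^\infty$ vector field $b$ on $\R^5$ with bounded derivatives and $\sup|b|+\tau\sup\|Db\|\le\delta$, a compact target with $C^\infty$ boundary, and a nonempty open set $\mathcal O\subset\Omega$ such that the following hold for \eqref{zer}.
\begin{itemize}
\item[(i)] Every $x\in\mathcal O$ has two distinct optimal trajectories which coincide on $[0,2\tau]$.
\item[(ii)] The points at which $T$ is not differentiable are dense in $\mathcal O$.
\item[(iii)] There is an optimal trajectory, starting from a history in $\Lip_1$, such that $T$ is not differentiable at $y_t$ for any $t\in[0,\tau/4]$.
\end{itemize}
\end{thm}

This problem satisfies $(H_1)$--$(H_3)$ and $L\tau\le1/20$, so the results of Section 2 apply to it. It also satisfies the hypotheses of the semiconcavity theorem of \cite{CP}, with $M=1+\delta$ and $\mu=1-\delta$.

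The field $b$ is supported in two thin slabs. The first erases two coordinates of the state. The second, read backwards in time, erases the same two coordinates of the dual arc. This hides one parameter of the smooth target from the initial history. A Cantor-type construction then produces singularities which, without delay, require a target of low regularity (cf.\ \cite{MM}).

\begin{proof}
Rescaling time and space by the same factor, we may take $\tau=1$. Let $\ep>0$ be small. We write points of $\R\times\R^2\times\R^2$ as $z=(z^1,z^2,z^3)=(z^1,\ep Y,\ep W)$.

\medskip\noindent\emph{Step 1: the form of $b$.}
Fix a smooth $\alpha\ge0$ supported in $(0,\frac18)$ with $\int\alpha=1$, and a smooth $q\ge0$ supported in $(\frac14,\frac38)$. Let $Z$ solve $Z''=qZ$ with $Z=1$ on $[\frac38,\infty)$. Then $Z\ge1$ is nonincreasing, and $Z\ge\frac18\int q$ on $[0,\frac18]$. Choose $q$ so large that $a:=\alpha/Z\le\delta/6$. Put $\hat q(s)=q(s)+q(s-2)$ and $\hat a(s)=a(s)+a(s-2)$.

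Let $\rho$ be a large constant depending only on $\alpha$ and $q$; the requirements on it appear in Steps 2 and 3. Let $\chi:\R^2\to[0,1]$ be smooth, equal to $1$ for $|Y|\le\rho$ and supported in $\{|Y|<2\rho\}$, with $|\nabla\chi|\le2/\rho$. We set
$$b(z)=-\chi(Y)\Big(\tfrac12\ep^2\hat q(z^1)|Y|^2,\ \ep A_\ep(z^1,Y),\ 0\Big).$$
The smooth map $A_\ep$ will be defined in Step 3. It will vanish if $Y=0$ or $z^1\notin\operatorname{supp}\hat a$, and it will satisfy
\begin{equation}\label{Aeps}
A_\ep(s,Y)\to\hat a(s)Y\quad\text{in }C^2(\R\times\{|Y|\le2\rho\})\quad\text{as }\ep\to0 .
\end{equation}
It follows that $\sup|b|+\sup\|Db\|\le5\delta/6+o(1)\le\delta$ for small $\ep$.

\medskip\noindent\emph{Step 2: half-spaces as targets.}
Consider histories such that
\begin{equation}\label{data}
b(x(s))=0\ \text{ on }[-1,0],\qquad|x^1(0)|<2,\qquad|x^2(0)|<\ep,\qquad|x^3(0)|<2\ep .
\end{equation}
Given unit vectors $e,\tilde e\in\R^2$ and $|\beta|\le1$, put
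$$\nu=(1,\ep e,\ep\tilde e),\qquad\Pi=\{z:\nu\cdot z\ge5+\ep^2\beta\}.$$
Let $y$ be optimal for the target $\Pi$, with control $u$ and final time $S=T_\Pi(x)$.

We have $-\frac12|z^2|^2\max q\le b^1(z)\le0$ and $|b^2(z)|\le|z^2|$. So, along the trajectory of the constant control $(1,0,0)$, the quantity $\nu\cdot z$ equals $x^1(0)+t+O(\ep^2)$ for $t\le8$. In particular $S<8$. Let $\sigma=\|(u^2,u^3)\|_{L^2}$. Then $|y^2|+|y^3|\le C(\ep+\sigma)$ on $[0,S]$, and $u^1\le1-\frac12|(u^2,u^3)|^2$. By optimality,
$$x^1(0)+S-C\ep^2\le5+\ep^2\beta=\nu\cdot y(S)\le x^1(0)+S-\tfrac12\sigma^2+C\ep(\ep+\sigma).$$
Hence $\sigma\le C\ep$, $S=5-x^1(0)+O(\ep^2)$ and $|Y|\le C$ on $[0,S]$. These constants depend only on $q$, and we take $\rho$ larger than the last one.

Normalize the dual arc by $p(S)=\nu$, and write $p=(p^1,\ep P,\ep\tilde e)$. By Proposition \ref{pmp}, $y'=b(y(t-1))+p/|p|$ and $p'=-Db(y(t))^{\top}p(t+1)$. Explicitly,
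\begin{equation}\label{scaled}
\begin{aligned}
(y^1)'&=p^1/|p|-\tfrac12\ep^2\big[\hat q(y^1)|Y|^2\big](t-1),\\
Y'&=P/|p|-\big[A_\ep(y^1,Y)\big](t-1),\\
(p^1)'&=\ep^2\big(\tfrac12\hat q'(y^1)|Y|^2p^1(t+1)+\partial_sA_\ep(y^1,Y)\cdot P(t+1)\big),\\
P'&=\hat q(y^1)\,Y\,p^1(t+1)+D_YA_\ep(y^1,Y)^{\top}P(t+1).
\end{aligned}
\end{equation}
Terms with $t-1<0$ or $t+1>S$ are omitted.

We claim that for small $\ep$, uniformly in the data, \eqref{scaled} has at most one solution on $[0,S]$ with $|Y|\le\rho$, the given initial state and $p(S)=\nu$. For such a solution, the last two equations show that $P$ is bounded and $p^1=1+O(\ep^2)$. Take two solutions, and let $\Delta$ be the uniform norm of the difference of their vectors $(y^1,Y,p^1,P)$. By the third and the first equation, the differences of $p^1$ and of $y^1$ are $O(\ep^2)\Delta$. By \eqref{Aeps}, the differences $\eta$ of $Y$ and $\zeta$ of $P$ satisfy $\eta(0)=\zeta(S)=0$ and
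$$\eta'=\zeta-[\hat a(y^1)\eta](t-1)+o(1)\Delta,\qquad
\zeta'=\hat q(y^1)\eta+\hat a(y^1)\zeta(t+1)+o(1)\Delta,$$
where $y^1$ belongs to the first solution. Integrate $(\zeta\cdot\eta)'$ over $[0,S]$. The two terms with $\hat a$ cancel, and we obtain
$$\int_0^S\big(|\zeta|^2+\hat q(y^1)|\eta|^2\big)\,dt=o(1)\Delta^2 .$$
Gronwall's inequality, forward for $\eta$ and then backward for $\zeta$, gives $\Delta=o(1)\Delta$. This proves the claim.

\medskip\noindent\emph{Step 3: the definition of $A_\ep$ and an explicit solution.}
We look for a solution of \eqref{scaled} with $(y^1)'=1+O(\ep^2)$. It crosses each of the slabs $\{0\le z^1\le\frac12\}$ and $\{2\le z^1\le\frac52\}$ in a time close to $\frac12$, and $p$ is constant outside the slabs. During a crossing, $b(y(t-1))=0$ and $p(t+1)$ equals the exit value $p^+$ of $p$. So inside a slab \eqref{scaled} is the \emph{ordinary} Hamiltonian system of
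\begin{equation}\label{gate}
|p|+p^+\cdot b(z).
\end{equation}
The drift acts one unit of time later, while $y^1$ lies in $(0.9,1.6)$ or in $(2.9,3.6)$. It adds to the state the integral of $b(y(t))$ over the crossing. We write \eqref{gate} in the variables $(y^1,Y,p^1,P)$, with $\chi$ replaced by $1$. In this form the system is smooth in $\ep$ up to $\ep=0$, and does not involve $\tilde e$. Put $m=\sqrt{1+\ep^2}$.

In the \emph{first slab} take $p^+=(m,0,\ep\tilde e)$. Then \eqref{gate} does not involve $A_\ep$. Solve it backwards, down to $y^1=-2$, from
$$(y^1,Y,p^1,P)=(\tfrac12,Y_0,m,0),\qquad|Y_0|\le3\rho .$$
For $\ep=0$ the solutions are $Y=Z(y^1)Y_0$. So for small $\ep$ exactly one of these curves passes through each point $(s,Y)$ with $-2\le s\le\frac12$ and $|Y|\le2\rho$. Let $\Gamma_\ep(s,Y)$ be its label $Y_0$, and let $v_\ep(s,Y)$ be the value of $(y^1)'$ at that point. These functions are smooth, they converge in $C^2$ to $Y/Z(s)$ and $1$, and $\Gamma_\ep(s,0)=0$. In the first slab define
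$$A_\ep(s,Y)=\alpha(s)\,v_\ep(s,Y)\,\Gamma_\ep(s,Y).$$
Along the curve with label $Y_0$ we have $\int A_\ep\,dt=Y_0\int\alpha=Y_0$. So once the drift has acted, $Y=P=0$ and $p^1=m$ exactly.

In the \emph{second slab} take $p^+=\nu$ and $A_\ep(s,Y)=\lambda a(s-2)Y$, with $\lambda$ to be chosen. Solve \eqref{gate} forwards from $(y^1,Y,p^1,P)=(2,0,m,0)$. Then $Y$ and $P$ are multiples of $e$, with coefficients independent of $e$. For $\ep=0$, with $s=y^1-2$ as time,
$$Y'=P,\qquad P'=qY+\lambda ae,\qquad\text{so}\qquad(ZP-Z'Y)'=\lambda\alpha e .$$
Thus $P=\lambda e$ at the exit. By the intermediate value theorem, for small $\ep$ there is $\lambda=\lambda_\ep\to1$ such that $P=e$ at the exit. The Hamiltonian \eqref{gate} is conserved and $b$ vanishes on both faces of the slab. So $|p|^2=1+2\ep^2$ at the exit, which gives $p^1=1$ and $p=\nu$, as required. This completes the definition of $A_\ep$, and \eqref{Aeps} holds.

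Let $x$ satisfy \eqref{data} with $x^1(0)<-1$. Start along the curve of the first family through $(x^1(0),x^2(0)/\ep)$ and join the pieces above. We obtain a solution of \eqref{scaled} with $p(S)=\nu$. Its component $Y$ is bounded in terms of $\alpha$ and $q$, and we take $\rho$ larger than this bound. By Step 2, this solution is the optimal trajectory for $\Pi$.

Once $y^1\ge4$, the velocity is $\nu/|\nu|$. The quantities $y^1$, $e\cdot Y$ and $\tilde e\cdot(W-W(0))$ are then independent of $e$, $\tilde e$ and $x^3(0)$. So
$$\nu\cdot y(t)=|\nu|t+h(x^1(0),x^2(0))+\ep\tilde e\cdot x^3(0),$$
where $h$ is smooth and independent of $e,\tilde e$. Therefore
\begin{equation}\label{TPi}
T_\Pi(x)=\frac{5-h(x^1(0),x^2(0))-\ep^2\big(\tilde e\cdot W(0)-\beta\big)}{\sqrt{1+2\ep^2}} .
\end{equation}
The same argument applies to the history $x^*(s)=(\frac74-s,0,0)$, which satisfies \eqref{data}. Its optimal trajectory starts with $p=(m,0,\ep\tilde e)$ and crosses only the second slab, and \eqref{TPi} holds with a constant in place of $h$.

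In both cases the endpoint satisfies $|W|\le10$ and $e\cdot Y\ge2$ for small $\ep$. The first bound holds because $W'=\tilde e/|p|$. For the second, let $\ep=0$. Then $e\cdot Y$ is nonnegative and nondecreasing in the second slab. Since $\int a\le1$, the drift subtracts at most its exit value. After the exit, $P=e$ for a time $\frac52$.

\medskip\noindent\emph{Step 4: a convex function with dense singularities.}
Let $E\subset[0,1]$ be the Cantor set and $k$ the Cantor function. Let $\varphi=\sum_{j\ge1}\varphi_j$, where $\varphi_j\ge0$ is smooth, is positive exactly on the $j$-th gap of $E$, and has $C^j$ norm at most $2^{-j}\delta'$. Here $\delta'>0$ is a small absolute constant. Since $k$ is constant on each gap, the functions
$$\omega(r)=\int_0^r\varphi,\qquad\beta(r)=\int_0^rk\varphi$$
are smooth and small in $C^2$. Moreover $\omega$ is strictly increasing on $[0,1]$. With $c(\theta)=(\cos\theta,\sin\theta)$, put
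$$\Psi(W)=\max_{0\le r\le1}\big[c(\omega(r))\cdot W-\beta(r)\big].$$
Let $B$ be the open disc with centre $(-1,\frac12)$ and radius $\frac14$. We claim that the points of nondifferentiability of $\Psi$ are dense in $B$.

For $W\in B$ we have $c(\omega(r))\cdot W<0$ and $0<c'(\omega(r))\cdot W<1$. The $r$-derivative of the bracket is $D(r)\varphi(r)$, where $D(r)=c'(\omega(r))\cdot W-k(r)$. Since $D(0)>0>D(1)$ and the gaps are dense, every maximizer satisfies $D(r)=0$. On each gap $D$ is strictly increasing, so every maximizer lies in $E$.

Suppose that $\Psi$ is differentiable on a disc $B'\subset B$. Being convex, it is $C^1$ there. Its gradient equals $c(\omega(r))$ for any maximizer $r$, so it takes values in the totally disconnected set $c(\omega(E))$. Hence the maximizer $r$ is constant on $B'$. Then $c'(\omega(r))\cdot W=k(r)$ for all $W\in B'$, which is impossible.

\medskip\noindent\emph{Step 5: the target.}
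Let $\Pi_\theta$ be the half-space with $e=c(\theta)$, $\tilde e=c(\omega(\sin^2\theta))$ and $\beta=\beta(\sin^2\theta)$. Then $\bigcup_\theta\Pi_\theta=\{z^1+\ep^2G(Y,W)\ge5\}$, where
$$G(Y,W)=\max_\theta\big[c(\theta)\cdot Y+c(\omega(\sin^2\theta))\cdot W-\beta(\sin^2\theta)\big].$$
For $|W|<20$, the last two terms have small first and second derivatives in $\theta$. If also $|Y|>\frac12$, the maximizer is therefore unique modulo $2\pi$ and nondegenerate. So $G$ is smooth in this region.

Interpolating with a cutoff function between $G$ and the affine function given by $\theta=0$, we get a smooth $\tilde G\le G$ on $\R^4$ which equals $G$ for $|Y|\ge1$, $|W|\le15$. The set $\K'=\{z^1+\ep^2\tilde G\ge5\}$ is a smooth epigraph. Let $\K\subset\K'$ be a compact smooth domain containing $\K'\cap\{|z|\le20\}$.

We have $\K\subset\bigcup_\theta\Pi_\theta$, and $\K$ contains the endpoints found in Step 3 for all the $\Pi_\theta$. So $T(x)=\min_\theta T_{\Pi_\theta}(x)$ for the histories of Step 3, and each minimizing $\theta$ gives an optimal trajectory for $\K$. Define
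$$\mathcal O=\big\{x\in X:\ -2<x^1<-1\text{ on }[-1,0],\ \ |x^2(0)|<\ep,\ \ x^3(0)/\ep\in B\big\}.$$
By \eqref{TPi}, on $\mathcal O$ we have
$$T(x)=\frac{5-h(x^1(0),x^2(0))-\ep^2\Psi(x^3(0)/\ep)}{\sqrt{1+2\ep^2}} .$$
Together with Step 4, this proves (ii).

If $\theta$ is a minimizer, so is $\theta+\pi$, which has the same $\tilde e$ and the opposite $e$. The two optimal trajectories coincide until they reach $z^1=2$, and they end with opposite nonzero values of $Y$. This proves (i).

For the history $x^*$, two such optimal trajectories coincide on $[0,\frac14]$. Fix $t$ in this interval. Both tails are optimal for $y_t$. Let $\psi$ be the perturbation of $y_t$ given by $\psi(s-t)=(0,\alpha(-\frac14-s)e,0)$, which is supported at times $s\in(-\frac38,-\frac14)$. For each tail, the formula for $\ell$ shows that $\ell(\psi)$ is a positive multiple of
$$-\int(a\alpha)\big(-\tfrac14-s\big)\,e\cdot P(s+1)\,ds .$$
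At these times $P(s+1)$ is close to $e$ for one tail and to $-e$ for the other. So the two functionals $\Lambda$ are different. Both satisfy \eqref{super}, so $T$ is not differentiable at $y_t$. This proves (iii).
\end{proof}

\section{Conclusions}
For retarded systems satisfying $(H_1)$--$(H_3)$ and \eqref{small}, the classical time optimal synthesis survives on the set $\Omega$ of transversal histories. Optimal trajectories do not branch, they leave the cut locus immediately, and they are then generated by a locally Lipschitz feedback. Although the state space has infinite dimension, differentiability of $T$ is decided by $n$ directions, and a quadratic lower bound in those directions gives regularity in all of them. Theorem \ref{counter} shows that this structure requires more than semiconcavity does: the delay has to be small with respect to second derivatives as well.

We have not optimized the constants in \eqref{small}. Our proofs do not cover velocity sets with corners, flat faces or empty interior. We also do not know whether, as in the undelayed case, the cut locus is exactly the closure in $\Omega$ of the set where $T$ is not differentiable.

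\end{document}
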